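\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\F}{\mathcal F}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A sample size threshold]{The sample size threshold for the asymptotic sequential Rademacher complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The normalized sequential Rademacher complexity of a class of $m$ functions converges, as the sample size $n$ grows, to the expected maximum of a $G$-normal vector. We determine how large $n$ must be for this limit to be accurate for all such classes. The largest ratio of the limit to the $n$-th term is of order $1+\sqrt{\ln m/n}+\ln^+(\ln m/\ln n)$, and the relative error tends to zero uniformly if and only if $n\ge m^{1-o(1)}$. For independent data, in contrast, a power of $\ln m$ suffices.
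\end{abstract}

\maketitle

\section{Preliminaries}\label{sec:1}

The sequential Rademacher complexity of Rakhlin, Sridharan and Tewari \cite{RST10,RST15} measures how well a function class correlates with random signs when the data may react to the signs already seen. Let $\eps_1,\eps_2,\dots$ be independent uniform signs. A \emph{tree} is a sequence whose $t$-th term is a function of $\eps_1^{t-1}=(\eps_1,\dots,\eps_{t-1})$. Let $\F$ be a finite class of bounded real functions on a set $\mathcal Z$. Write $F=(f)_{f\in\F}$ and $g(x)=\max_f x_f$, and put
\[
\Rad_n(\F,z)=\frac1{\sqrt n}\,\E g\Big(\sum_{t=1}^n\eps_tF(z_t)\Big),\qquad
\Rad_n(\F)=\sup_z\Rad_n(\F,z),
\]
where $z$ runs over $\mathcal Z$-valued trees. We call $\sum_t\eps_tf(z_t)$ the \emph{score} of $f$. The quantity $\sqrt n\,\Rad_n(\F)$ governs the minimax regret of online learning over $n$ rounds.

Rokhlin \cite{Rok} proved that the limit $\Rad^a(\F)=\lim_n\Rad_n(\F)$ exists and expressed it through a $G$-heat equation. Equivalently, it is the sublinear expectation of the maximum of a $G$-normal vector, or the value of the control problem
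\begin{equation}\label{control}
\Rad^a(\F)=\sup_\gamma\E g\Big(\int_0^1\gamma_s\,dW_s\Big).
\end{equation}
Here $W$ is a Brownian motion, and $\gamma$ is adapted and takes values in the closure of $F(\mathcal Z)$.

The classes met in learning theory are very large. So we ask \emph{how many rounds are needed, in terms of $m=|\F|$, before $\Rad^a(\F)$ describes $\Rad_n(\F)$}. To this end put
\[
\rho(n,m)=\sup\left\{\frac{\Rad^a(\F)}{\Rad_n(\F)}:\ 2\le|\F|\le m\right\},
\]
where $\mathcal Z$ is arbitrary too. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

In \cite{Rok} the limit is presented as the counterpart of the expected Gaussian maximum that arises for i.i.d.\ data. In that case the high-dimensional central limit theorem \cite{Cha,CCK} bounds the error by $Cb(\ln m)^Cn^{-c}$ for classes with $|f|\le b$. Thus a polylogarithmic sample is enough, and one might expect the same in the sequential case.

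The results known to us do not decide this. Martingale versions of the high-dimensional theorem \cite{BO,SS} concern approximation by Gaussian vectors, while the limit \eqref{control} is not Gaussian. Error bounds in Peng's central limit theorem, such as that of Krylov \cite{Kry}, treat the dimension as fixed. The closest work is that of Block, Dagan and Rakhlin \cite{BDR}, who extended the fractional covers of \cite{ABD} to real-valued classes (see \cite{ST} for recent progress on sequential covers). Their estimates imply that
\begin{equation}\label{old}
\rho(n,m)\le C\Big(1+\ln^+\ln m+\sqrt{\ln m/n}\Big).
\end{equation}
This leaves open whether the term $\ln\ln m$ is needed, and gives no condition for the ratio to approach one.

We show that the analogy with independent data fails here. The results are stated in Section \ref{sec:2}. The upper bounds are proved in Section \ref{sec:3} by coupling a long martingale with a short one. The classes which give the lower bounds are constructed in Section \ref{sec:4}.

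\section{The main result}\label{sec:2}

\begin{thm}\label{th:1}
For all $n,m\ge2$,
\[
c\le\frac{\rho(n,m)}{1+\sqrt{\dfrac{\ln m}{n}}+\ln^+\dfrac{\ln m}{\ln n}}\le C.
\]
\end{thm}

\begin{thm}\label{th:2}
Let $n=n(m)$, $m\to\infty$ and $0<\theta\le1$.

{\rm(i)} If $\liminf\ln n/\ln m\ge\theta$, then $\limsup\rho(n,m)\le1+C\sqrt{1/\theta-1}$.

{\rm(ii)} If $\ln n/\ln m\to\theta<1$, then $\liminf\rho(n,m)\ge\big(2/(1+\sqrt\theta)\big)^{1/2}>1$.
\end{thm}

Together these theorems locate two thresholds.

\begin{cor}\label{cor}
Let $n=n(m)\ge2$ and $m\to\infty$. The sequence $\rho(n,m)$ is bounded if and only if $\liminf\ln n/\ln m>0$. Moreover,
\[
\sup_{2\le|\F|\le m}\left|\frac{\Rad^a(\F)}{\Rad_n(\F)}-1\right|\to0
\quad\text{if and only if}\quad \liminf\frac{\ln n}{\ln m}\ge1.
\]
\end{cor}

\begin{proof}
Passing to subsequences, we obtain all the assertions from the two theorems, provided that
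\begin{equation}\label{reverse}
\Rad_n(\F)\le(1+Cn^{-1/3})\Rad^a(\F)\quad\text{for every }\F.
\end{equation}
To prove this, let $0=T_0<\dots<T_n=T$ be the successive times at which $W$ has moved by one unit, and let $\eps_t=W_{T_t}-W_{T_{t-1}}$. Given a tree $z$, take $\gamma=F(z_t)$ on $(T_{t-1},T_t]$, keep $\gamma$ constant after $T$, and set $X=\int\gamma\,dW$. Put $u=n+n^{2/3}$. As $g$ is sublinear,
\[
\sqrt n\,\Rad_n(\F,z)=\E g(X_T)\le\sum_{j\ge0}\E g(X_{T\wedge(j+1)u}-X_{T\wedge ju}).
\]
Condition on the past at time $ju$. By convexity of $g$, optional stopping, scaling and \eqref{control}, the $j$-th term is at most $\PP(T>ju)\sqrt u\,\Rad^a(\F)$. Since $T$ has mean $n$ and variance $2n/3$, we have $\PP(T>ju)\le j^{-2}n^{-1/3}$ for $j\ge1$. This gives \eqref{reverse}.
\end{proof}

\begin{rem}
If $n$ is of order $(\ln m)^A$ with fixed $A\ge1$, then $\rho(n,m)$ is of order $\ln\ln m$, so this term in \eqref{old} is needed. The classes used for Theorem \ref{th:2}(ii) are bounded by a constant depending only on $\theta$, and for them $\Rad^a-\Rad_n$ is of order $\sqrt{\ln m}$. Hence an additive error bound $Cb(\ln m)^Cn^{-c}$ is also impossible.
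\end{rem}

\section{Upper bounds}\label{sec:3}

Subtracting one member of $\F$ from all members does not change the complexities. So we assume that $0\in\F$ and, after scaling, that $\Rad_n(\F)=1$. The inequality $\E|\eps_1+\dots+\eps_n|\ge\sqrt{n/2}$, applied with constant trees, then gives $|f|\le3$ for all $f\in\F$. We may also assume that $m\ge3$.

Fix $N\ge n$ and a tree $z$ of length $N$. It suffices to bound $\Rad_N(\F,z)$. Write $\eps=\eps_1^N$ and $\gamma^f_t=f(z_t)$, and let $I=I(\eps)\in\F$ have the largest score. For a real tree $a$ define the random quantity $\|a\|^2=N^{-1}\sum_ta_t^2$.

Recall that ${\rm fat}_\alpha$ is the largest $k$ for which there are a $\mathcal Z$-valued tree $x$ and a real tree $y$ of length $k$ such that, for every sign sequence, some $f\in\F$ satisfies $\eps_t(f(x_t)-y_t)\ge\alpha/2$ for all $t$. We use the following result. It is stated in \cite[Proposition 16]{BDR} for $[0,1]$-valued classes, and extends to ours by rescaling.

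\begin{thm}[Block, Dagan, Rakhlin]\label{th:BDR}
For every $\delta>0$ there is a probability measure $\mu$ on real trees such that, for all $f\in\F$ and all $\eps$,
\[
-\ln\mu\{a:\|a-\gamma^f\|\le\delta\}\le C\sum_{i\ge1}i\,{\rm fat}_{c2^i\delta}.
\]
\end{thm}

\begin{lem}\label{cover}
Let $1\le L\le n$ or $L\ge\ln m$. There are a family $\mathcal C_L$ of at most $e^L$ trees bounded by $3$, and an element $a^L\in\mathcal C_L$ depending on $\eps$, such that $\E\|\gamma^I-a^L\|^2\le C/L$. If $L\ge\ln m$, we can take $a^L=\gamma^I$.
\end{lem}

\begin{proof}
The case $L\ge\ln m$ is clear, so let $L\le n$. Suppose that $1\le k\le\min\{{\rm fat}_\alpha,n\}$. Following \cite{RST15}, repeat each node of $x$ for $\lfloor n/k\rfloor$ rounds and then move in the direction of the majority sign. This gives $1=\Rad_n(\F)\ge\alpha\sqrt k/4$. Hence ${\rm fat}_\alpha\le16/\alpha^2$ whenever $\alpha>4/\sqrt n$.

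For $\delta=C_0/\sqrt L$ with a large absolute constant $C_0$, the bound in Theorem \ref{th:BDR} is therefore at most $L/2$. Draw $\lfloor e^L\rfloor$ trees independently from $\mu$ and truncate them to $[-3,3]$. For fixed $\eps$, the probability that none is within $\delta$ of $\gamma^I$ is at most $\exp(-\lfloor e^L\rfloor e^{-L/2})\le C/L$. All distances are at most $6$, so some outcome of the draw has the required property.
\end{proof}

We compare $\eps$ with a sequence having about $n$ nonzero terms. Call $\eta_1^N$ \emph{lazy with rate $q$} for a filtration $(\mathscr H_t)$ if it is adapted, $\eta_t$ is independent of $\mathscr H_{t-1}$, and $\PP(\eta_t=\pm1)=q/2$, $\PP(\eta_t=0)=1-q$. Put $R_k=\sqrt k\,\Rad_k(\F)$ and $R_0=0$. For predictable $\mathcal Z$-valued $x_t$ we have
\begin{equation}\label{lazy}
\E g\Big(\sum_{t=1}^N\eta_tF(x_t)\Big)\le\E R_{B_N},
\end{equation}
where $B_j$ is binomial with parameters $j,q$. Indeed, $R_k=V_k(0)$, where $V_0=g$ and $V_{k+1}(y)=\sup_x\E V_k(y+\eps_1F(x))$. The functions $y\mapsto\E V_{B_{N-t}}(y)$, evaluated at the partial sums in \eqref{lazy}, form a supermartingale. The case $q=1$ shows that randomized trees do not increase the complexity.

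From now on put
\[
q=\frac{n-n^{2/3}}N,\qquad \kappa^2=qe^{-1/(2\ln n)},\qquad \omega_n=\kappa\sqrt{N/n}.
\]
The number $\omega_n$ does not depend on $N$, lies in $[c,1]$ and tends to $1$. Since $g$ is sublinear, $R_k$ is nondecreasing and subadditive. Thus
\[
R_k/R_n\le\lceil k/n\rceil\le1+(k-qN)^2n^{-4/3},
\]
and $\E R_{B_N}\le(1+n^{-1/3})R_n$. For a tree $a$ define
\[
Z(a)=\frac1{\sqrt n}\sum_{t=1}^N(\kappa\eps_t-\eta_t)a_t.
\]
If $\eps$ is adapted to $(\mathscr H_t)$, then \eqref{lazy} yields
\begin{equation}\label{reduce}
\omega_n\Rad_N(\F,z)\le1+n^{-1/3}+\E Z(\gamma^I).
\end{equation}

Furthermore, for a tree $r$ bounded by $6$ and $0<\lambda\le\sqrt n/12$,
\begin{equation}\label{exp}
\E\,\mathcal E(r)\le1,\qquad\text{where }\ \mathcal E(r)=\exp\big(\lambda Z(r)-3\lambda^2\|r\|^2\big).
\end{equation}
To see this, separate the two parts of $Z$ by the Cauchy--Schwarz inequality. Then use $\E e^{x\eps_t}\le e^{x^2/2}$ in the natural filtration of $\eps$, and $\E e^{x\eta_t}\le e^{qx^2}$, $|x|\le1$, in $(\mathscr H_t)$. If $r$ is selected, in any random way, from a fixed family $\mathcal C$ of such trees, then \eqref{exp} and Jensen's inequality give
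\begin{equation}\label{max}
\E Z(r)\le\lambda^{-1}\ln|\mathcal C|+3\lambda\E\|r\|^2.
\end{equation}
The same bound holds for $N^{-1/2}\sum_t\eps_tr_t$ in place of $Z(r)$, with any $\lambda>0$.

The next lemma couples $\eps$ and $\eta$ so that $Z$ is negligible on a prescribed family of trees. The idea of keeping a Gaussian state stationary is borrowed from online discrepancy theory \cite{LSS}; convex domination appears there in \cite{ALS}. Divide the rounds into consecutive blocks $\Delta_1,\dots,\Delta_J$, and let $Z_j$ be the part of $Z$ coming from $\Delta_j$.

\begin{lem}\label{coupling}
Let $\mathcal A$ be a family of $s\le n$ trees bounded by $3$. There is a filtered probability space with an adapted sequence $\eps$ of independent uniform signs and a lazy sequence $\eta$ of rate $q$ such that

{\rm(a)} if $t$ is the end of a block, then $\eps_{t+1}^N$ is independent of $\mathscr H_t$;

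{\rm(b)} $\E\max_{a\in\mathcal A}\big|\E[Z_j(a)\mid\eps]\big|\le C\sqrt{s/n}\,\ln n$ for every $j$.
\end{lem}

\begin{proof}
Let $D\sim N(0,\sigma^2I_s)$ with $\sigma^2=9s\ln n$. Let $\eps_0$ be a uniform sign and $\eta_0$ a lazy sign, both independent of $D$. We claim that, for $a\in[-3,3]^s$,
\begin{equation}\label{cx}
D+\kappa\eps_0a\ \text{ is dominated by }\ D+\eta_0a\ \text{ in the convex order.}
\end{equation}
Let $a\ne0$. Conditioning on the component of $D$ orthogonal to $a$, we need only compare $G+\kappa\eps_0$ with $G+\eta_0$, where $G\sim N(0,v)$ and $v=\sigma^2/|a|^2\ge\ln n$. Denote the density of $G$ by $\varphi$. For $h>0$ and $x\in\mathbb R$,
\begin{align*}
\E|G+h\eps_0-x|-\E|G-x|&=\int(h-|y|)^+\varphi(x-y)\,dy\\
&=h^2\varphi(x)\int_{-1}^1(1-|y|)e^{-h^2y^2/(2v)}\cosh\frac{hxy}{v}\,dy.
\end{align*}
Since $\kappa\le1$ and $\kappa^2\le qe^{-1/(2v)}$, the value at $h=\kappa$ is at most $q$ times the value at $h=1$. So $\E|G+\kappa\eps_0-x|\le\E|G+\eta_0-x|$ for all $x$. The means are equal, and \eqref{cx} follows.

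By Strassen's theorem \cite{Str}, two laws in convex order admit a martingale coupling. Hence there is a vector $Y$, distributed as $D+\eta_0a$, such that
\[
\E[Y\mid D,\eps_0]=D+\kappa\eps_0a.
\]
Let $\mathcal K_a(y,\cdot)$ be the conditional law of $(D,\eps_0)$ given $Y=y$.

Regard $\mathcal A$ as a single $\mathbb R^s$-valued tree $(a_t)$. At the start of a block $\{t_0+1,\dots,t_1\}$ draw a fresh vector $D_{t_0}\sim N(0,\sigma^2I_s)$. In round $t$ draw a fresh $\eta_t$, set $Y_t=D_{t-1}+\eta_ta_t$, and draw $(D_t,\eps_t)$ from $\mathcal K_{a_t}(Y_t,\cdot)$. Let $\mathscr H_t$ record all draws up to round $t$, the initial vector of a block being counted in its first round.

Condition on $\mathscr H_{t_0}$. By induction on $t$, the signs $\eps_{t_0+1}^t$ are uniform, and $D_t\sim N(0,\sigma^2I_s)$ is independent of them. Indeed, given also $\eps_1^{t-1}$, the triple $(Y_t,D_t,\eps_t)$ has the law of $(Y,D,\eps_0)$ for $a=a_t$. This proves (a) and shows that $\eps$ has the required law. It also shows that
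\[
Y_t-D_t-\kappa\eps_ta_t=D_{t-1}-D_t-(\kappa\eps_t-\eta_t)a_t
\]
has mean zero given $(\eps_1^t,D_t)$. The later signs are generated from $(\eps_1^t,D_t)$ and fresh randomness, so the mean given $\eps$ is zero as well. Summing over the block, we obtain
\[
\sqrt n\,\E[Z_j(a)\mid\eps]=\E[D_{t_0}-D_{t_1}\mid\eps].
\]
Now (b) follows from $\E\|D\|_\infty\le\sigma\sqrt{2\ln(2s)}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:1}]
We first recall how chaining gives \eqref{old}. Let $L^*$ be the largest power of two not exceeding $\min\{n,\ln m\}$. Decompose $\gamma^I$ along $0,a^1,a^2,a^4,\dots,a^{L^*},\gamma^I$, and use \eqref{max} for $N^{-1/2}\sum\eps_tr_t$. The term $a^1$ contributes at most $C$. A link $a^{2L}-a^L$ belongs to a family of at most $e^{3L}$ trees and has mean square norm at most $C/L$. With $\lambda=L$ it contributes at most $C$. The last link contributes at most $C\sqrt{\ln m/L^*}$. This proves \eqref{old}, which is sufficient when $n\le(12\ln m)^2$.

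Let $n>(12\ln m)^2$. Put $L_i=2^{i-1}\ln n$, and let $K\ge0$ be the least index with $L_K\ge\ln m$. Apply Lemma \ref{coupling} with one block and $\mathcal A=\mathcal C_{L_0}$, so that $s\le\sqrt n$. The choice of $a^{L_0}$ depends only on $\eps$, hence $\E Z(a^{L_0})\le C$. For $i<K$, inequality \eqref{max} with $\lambda=L_i$ gives $\E Z(a^{L_{i+1}}-a^{L_i})\le C$. Since $a^{L_K}=\gamma^I$, we get
\[
\E Z(\gamma^I)\le C(1+K)\le C\big(1+\ln^+(\ln m/\ln n)\big).
\]
It remains to apply \eqref{reduce}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}(i)]
Fix $0<\beta<\theta$, and put $k=m^\beta$, $L=\ln k$, $J=\lceil\ln^2m\rceil$. Take $N$ divisible by $J$ and use $J$ equal blocks. All $o(1)$ terms below are uniform in $\F$, $N$ and $z$.

First we approximate each $\gamma^f$ by a single tree $\widehat a^f$. On $\Delta_j$ let it be the average of the trees $a\in\mathcal C_L$ with weights proportional to
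\[
\exp\Big(-\frac1{72}\sum_{i<j}\ell_i(a)\Big),\qquad
\ell_i(a)=\frac JN\sum_{t\in\Delta_i}(a_t-\gamma_t^f)^2.
\]
The function $e^{-\ell_i/72}$ is concave on $\{\ell_i\le36\}$. So during block $i$ the total weight is multiplied by at most $e^{-\ell_i(\widehat a^f)/72}$. This is the usual exponential weights argument \cite[Chapter 3]{CL}, and it gives $\sum_i\ell_i(\widehat a^f)\le\min_a\sum_i\ell_i(a)+72L$. Consequently, the trees $r^f=\gamma^f-\widehat a^f$ satisfy
\begin{equation}\label{residual}
\E\|r^I\|^2\le C/L+72L/J\le C/L.
\end{equation}

Next we single out the functions which have become likely to win. For $0\le j\le J$ let $p_j(f)$ be the probability that $I=f$ given the signs of the first $j$ blocks. Put
\[
H_j=\{f:\max_{i\le j}p_i(f)\ge1/k\},\qquad \nu=\min\{j:I\in H_j\}\le J.
\]
Note that $|H_{j-1}|\le Jk$. Let $\mathcal A$ consist of $\mathcal C_L$ and $\lfloor Jk\rfloor$ further trees which, on each $\Delta_j$, list the $\gamma^f$ with $f\in H_{j-1}$, padded with zeros. Apply Lemma \ref{coupling}. With $Z_0=0$ we have
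\[
Z(\gamma^I)=\Big[\sum_{j>\nu}Z_j(\gamma^I)+\sum_{j<\nu}Z_j(\widehat a^I)\Big]+Z_\nu(\gamma^I)+\sum_{j<\nu}Z_j(r^I).
\]
Each term in the brackets is a convex combination of the $Z_j(a)$, $a\in\mathcal A$, with coefficients depending only on $\eps$. By (b), the expectation of the brackets is at most $CJ\sqrt{(J+1)k/n}\,\ln n=o(1)$.

The next term involves one of at most $mJ+1$ trees, each with square norm at most $9/J$. By \eqref{max} with $\lambda=(\ln m)^{3/2}$, its expectation is at most $o(1)$.

Let $r^{f,j}$ equal $r^f$ on the first $j$ blocks and zero afterwards. The last term is $Z(r^*)$, where $r^*=r^{I,\nu-1}$, or $r^*=0$ if $\nu=0$. By (a), $p_j(f)$ is also the conditional probability of $I=f$ given $\mathscr H_t$ at the end of block $j$. Therefore \eqref{exp} implies
\[
\E\,\mathcal E(r^*)\le1+\sum_{j=0}^{J-1}\sum_f\E\big[p_j(f)\mathbf 1_{\{p_j(f)<1/k\}}\mathcal E(r^{f,j})\big]\le1+\frac{Jm}k.
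\]
Take $\lambda^2=L\ln(1+Jm/k)$. Jensen's inequality and \eqref{residual} give
\[
\E Z(r^*)\le C\sqrt{\ln(1+Jm/k)/L}=C\sqrt{1/\beta-1}+o(1).
\]
Substitute these estimates in \eqref{reduce}, and let $N\to\infty$, $m\to\infty$ and $\beta\uparrow\theta$, in this order.
\end{proof}

\section{Lower bounds}\label{sec:4}

Both constructions rest on the following observation. A long sum of random Walsh functions looks like white noise, so the set where it is large is completely random. A sum of $n$ Walsh functions can produce only few such sets. We arrange that further gains are available only on sets which are unrelated to those few.

By a \emph{Walsh function} on $V=\mathbb F_2^D$ we mean a function $v\mapsto\pm(-1)^{\langle y,v\rangle}$. The values of a uniformly chosen Walsh function are centered and orthonormal. When $k$ is a power of two, we identify $[k]=\{1,\dots,k\}$ with such a space. Call $T\subset V$ \emph{simple} if it is the set where a sum of at most $n$ Walsh functions exceeds some real level. The number of simple sets is at most
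\begin{equation}\label{simple}
(2|V|+1)^n(2n+2)\le(12|V|)^n.
\end{equation}

For the $n$-round game we use the standard exponential bound
\begin{equation}\label{tail}
\PP\Big(\sum_t\eps_th_t>\sqrt{2vy},\ \sum_th_t^2\le v\Big)\le e^{-y},
\end{equation}
valid for any tree $h$ and $v,y\ge0$. For the limit we use randomized trees, as \eqref{lazy} permits. Suppose that $|f|\le b$ and that, along some sequence $N\to\infty$, the largest score exceeds $y\sqrt N\ge0$ with probability at least $p-o(1)$. Any fixed score has second moment at most $b^2N$, so
\begin{equation}\label{limit}
\Rad^a(\F)\ge py-b.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:2}(ii)]
Put $\beta=\sqrt\theta$, $b^2=1+1/\beta$ and $L=\ln m$. Let $k$ and $l$ be the largest powers of two not exceeding $m^\beta$ and $m^{1-\beta}$, and let $U=[k]\times[l]$. Call a map $w:[k]\to[l]$ \emph{admissible} if
\begin{equation}\label{adm}
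|T\cap{\rm graph}\,w|\le2|T|/l+2n\ln(12m)\quad\text{for all simple }T\subset U.
\end{equation}
For uniformly random $w$, the left side is a sum of independent indicators, and its exponential has mean at most $e^{2|T|/l}$. By \eqref{simple}, $w$ is admissible with probability $1-o(1)$.

The class is $\{f_u:u\in U\}$, and there are two kinds of points. A point of the first kind is a Walsh function $\chi$ on $U$. A point of the second kind is a pair $(\chi,w)$ with $w$ admissible. We set
\[
f_u(\chi)=\chi(u),\qquad f_u(\chi,w)=b\,\chi(u)\mathbf 1_{\{u\in{\rm graph}\,w\}}.
\]

\emph{The limit.} Choose $\chi_1,\dots,\chi_N$ independently and uniformly. Let $\xi$ be the sum of $N^{-1/2}\eps_t\chi_t$ over $t\le(1-\beta)N/2$, and $\xi'$ the sum over the other rounds. As $N\to\infty$, all their coordinates converge jointly to independent centered Gaussians, with variances $(1-\beta)/2$ and $(1+\beta)/2$ respectively. Let $w(v)$ maximize $\xi(v,\cdot)$. Play $\chi_t$ in the first period and $(\chi_t,w)$ in the second, replacing $w$ by a fixed admissible map if necessary.

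In the limit $w$ is uniform, and the index $v$ maximizing $\xi'(v,w(v))$ is independent of $\xi$. The maximum of $j$ independent standard Gaussians is $(1+o(1))\sqrt{2\ln j}$ in probability. So, with probability $1-o(1)$, the normalized score of $(v,w(v))$ is at least $\big((1-\beta)+(1+\beta)-o(1)\big)\sqrt L$. By \eqref{limit},
\[
\Rad^a(\F)\ge(2-o(1))\sqrt L.
\]

\emph{The $n$-round game.} Fix a tree. Put $J=\lceil\sqrt L\rceil$ and $t_j=\lceil jn/J\rceil$, $1\le j\le J$. Let $S'_j(u)$ and $S''_j(u)$ be the contributions of the two kinds of points to the score of $u$ up to round $t_j$. Let $h_j(u)$ count the rounds $t\le t_j$ of the second kind in which the graph contains $u$. For $\alpha\in\{0,1/J,\dots,1\}$ define
\[
T_{j\alpha}=\{u:S'_j(u)>\sqrt{2t_j\alpha L}\},\qquad B_{j\alpha}=\{u\in T_{j\alpha}:h_j(u)\ge n/J\},
\]
except that $T_{j0}=U$. By \eqref{tail} and Markov's inequality, the following hold for all $j,\alpha,u$ outside an event of probability $O(J^2m^{-1/J})=o(1)$:
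\begin{gather*}
S'_j(u)\le\sqrt{2t_j(1+1/J)L},\qquad |T_{j\alpha}|\le m^{1-\alpha+1/J},\\
S''_j(u)\le b\sqrt{12nL/J}\quad\text{if }h_j(u)\le3n/J,\\
\sum_{t>t_j}\eps_tf_u(z_t)\le b\sqrt{2(n-t_j)(\ln|B_{j\alpha}|+L/J)}\quad\text{if }u\in B_{j\alpha}.
\end{gather*}
For the last line we condition on the first $t_j$ signs.

Each $T_{j\alpha}$ is simple. Summing \eqref{adm} over the rounds gives $|B_{j\alpha}|\le2J(|T_{j\alpha}|/l+n\ln(12m))$. Hence, for nonempty $B_{j\alpha}$,
\[
\log_m|B_{j\alpha}|\le\max\big\{\beta-\alpha,\ \min\{\theta,1-\alpha\}\big\}+o(1).
\]
Since $b>1$ and $b^2\beta=1+(b^2-1)\theta=1+\beta$, it follows that
\begin{equation}\label{budget}
\alpha+b^2\log_m|B_{j\alpha}|\le1+\beta+o(1).
\end{equation}

If $h_J(u)<n/J$, the score of $u$ is at most $(1+o(1))\sqrt{2nL}$. Otherwise take the first $j$ with $h_j(u)\ge n/J$, so that $h_j(u)\le3n/J$, and the largest $\alpha$ with $u\in T_{j\alpha}$. The score is then at most
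\[
\sqrt{2L}\Big(\sqrt{t_j(\alpha+1/J)}+b\sqrt{(n-t_j)(\log_m|B_{j\alpha}|+1/J)}\Big)+o(\sqrt{nL}).
\]
By the Cauchy--Schwarz inequality and \eqref{budget}, this does not exceed $\sqrt{2nL(1+\beta+o(1))}$. The largest score has second moment at most $Cb^2nL$ by \eqref{tail}, so the exceptional event contributes $o(\sqrt{nL})$. Thus $\Rad_n(\F)\le\sqrt{2L(1+\beta+o(1))}$, as required.
\end{proof}

To obtain an unbounded ratio we let many scales act simultaneously. In the limit all of them will contribute. In $n$ rounds, a gain on a dyadic interval will exclude almost all gains in its left half. The indicator of a graph is replaced by a soft gate, which is an average of tests involving few coordinates. This keeps the relevant level sets simple.

Let $K$ exceed a large absolute constant. Put $\delta=K^{-2}$ and $d=4^K$, and let $M$ be the least power of two with $M^\delta\ge32^Kn$. A \emph{cell} is a dyadic interval $Q\subset[0,1)$ of length $|Q|>2^{-K}$. Its left and right halves are $Q^-$ and $Q^+$. To the cells we assign disjoint sets $X_Q$ of $d_Q=d/|Q|$ \emph{positions}, and we put
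\[
X=\bigcup_QX_Q,\qquad A_P=\bigcup_{Q\supseteq P}X_Q,\qquad U=[M]^X.
\]
Then $|A_P|\le2d_P$, $|X|\le4^Kd$, and
\begin{equation}\label{size}
\ln|U|\le32^K\ln n.
\end{equation}

Each $x\in X_Q$ is given a set of \emph{inputs} $\partial x\subset A_Q\setminus X_Q$, with $|\partial x|\le2K^5$, so that
\begin{equation}\label{disperser}
\begin{gathered}
\text{if }Q\subsetneq P,\ S\subset A_P\text{ and }|S|\ge\delta|A_P|,\\
\text{then }|\{x\in X_Q:\partial x\cap S=\emptyset\}|<\delta d_Q.
\end{gathered}
\end{equation}
Such sets exist. For each $P\supsetneq Q$ put $2K^4$ independent uniform elements of $A_P$ into $\partial x$. As $|A_P|\le d_Q$, property \eqref{disperser} fails for a given pair $P,Q$ with probability at most $4^{d_Q}e^{-2d_Q}$, and there are at most $K2^K$ pairs.

A \emph{system} $w$ is a collection of tables $w_x:[M]^{\partial x}\to[M]$, $x\in X$. We say that $u$ \emph{agrees} with $w$ at $x$ if $u_x=w_x(u_{\partial x})$. For a cell $P$ and $j\ge1$ with $2^{-j}|P|>2^{-K}$, put
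\[
Y=Y_{Pj}=\bigcup\{X_Q:Q\subset P^-,\ |Q|\ge2^{-j}|P|\},\qquad V_{Pj}=[M]^{A_P\cup Y}.
\]
We have $d\le|Y|\le4^jd_P$, and $\partial x\subset A_P\cup Y$ for $x\in Y$. An element of $V_{Pj}$ \emph{fits} $w$ if it agrees with $w$ at no fewer than $(1-\delta)|Y|$ positions of $Y$. A set $T\subset V_{Pj}$ is \emph{thin} if it is simple and $|T|\le M^{(1-4\delta)|Y|}$. Finally, $w$ is \emph{admissible} if, for all $P,j$ and all thin $T\subset V_{Pj}$, the elements of $T$ which fit $w$ have at most $M^{4\delta d_P}$ distinct restrictions to $A_P$.

\begin{lem}\label{random}
A uniformly random system is admissible with probability at least $3/4$.
\end{lem}

\begin{proof}
Put $p=n|X|$, so that $2p\le M^\delta$. Fix $P,j$ and a thin set $T$. Call a sequence $v^1,\dots,v^p\in T$ \emph{spread} if each $v^i$ has at least $\delta|A_P|$ positions in $A_P$ at which it differs from all its predecessors. Given fewer than $p$ predecessors, this requirement excludes at most
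\[
(2p)^{|A_P|}M^{\delta|A_P|}\le M^{4\delta d_P}
\]
restrictions to $A_P$. So, if $T$ violates admissibility, some spread sequence consists of elements fitting $w$.

Fix a spread sequence and reveal the entries $w_x(v^i_{\partial x})$, $x\in Y$, for $i=1,\dots,p$ in turn. By \eqref{disperser}, at each step all but at most $\delta|Y|$ of these entries are new. Hence $v^i$ fits with conditional probability at most $2^{|Y|}M^{-(1-2\delta)|Y|}\le M^{-(1-3\delta)|Y|}$. There are at most $|T|^p$ sequences, so $T$ violates admissibility with probability at most $M^{-\delta|Y|p}\le M^{-3p}$. By \eqref{simple}, there are at most $K2^KM^{2p}$ triples $(P,j,T)$.
\end{proof}

We now define the class $\F=\{f_u:u\in U\}$. A point is a triple $z=(s,w,(\chi_Q))$, where $s\in[0,1)$, $w$ is admissible, and each $\chi_Q$ is a Walsh function of the coordinates in $A_Q$. Let $\phi_Q(u,w)$ be the fraction of the positions of $X_Q$ at which $u$ agrees with $w$. Define the \emph{gates} $G_P$ and the functions $f_u$ by
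\[
G_P(u,w)=\prod_{Q\subset P^-}\phi_Q(u,w)^{K^3},\qquad
f_u(z)=\sum_{P:\,s\in P^+}|P|\,G_P(u,w)\chi_P(u).
\]
The product runs over cells, including $P^-$ if it is one, and an empty product is $1$. Note that $|f_u|\le2$.

\begin{lem}\label{long}
$\Rad^a(\F)\ge cK\sqrt{d\ln M}$.
\end{lem}

\begin{proof}
Let $2^K$ divide $N$, and take $s=(t-1)/N$ in round $t$. Independently for each round and each $Q$ with $s\in Q^+$, choose a uniform $x\in X_Q$ and a uniform Walsh function $\chi_Q$ of $(u_x,u_{\partial x})$. Let $\xi_x$ be the sum of $N^{-1/2}\eps_t\chi_Q$ over the rounds in which $x$ is chosen. By the central limit theorem, the variables $\xi_x(a,v)$ converge jointly to independent centered Gaussians, with variance $|Q|/(2d_Q)=|Q|^2/(2d)$ for $x\in X_Q$.

Let $w_x(v)$ maximize $\xi_x(\cdot,v)$. This table is known once $s$ has left $Q$. In each round play an admissible system, chosen to contain all the tables known so far whenever possible. Passing from larger cells to smaller ones, we find a unique $u$ which agrees with the final system $w$ everywhere. If $w$ is admissible, all gates used during the game equal $1$ at $u$. The normalized score of $u$ is then
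\[
\sum_Q|Q|\sum_{x\in X_Q}\max_a\xi_x(a,u_{\partial x}).
\]

In the Gaussian limit $w$ is uniform. Also $u_{\partial x}$ is independent of $\xi_x$, since it is determined by larger cells. So each maximum exceeds $|Q|\sqrt{\ln M/(2d)}$ with probability at least $1-\exp(-M^{1/3})$. By Lemma \ref{random} and a union bound, with probability at least $1/2$ the system is admissible and the sum exceeds
\[
\sum_Q|Q|^2d_Q\sqrt{\frac{\ln M}{2d}}=K\sqrt{\frac{d\ln M}2}.
\]
Now apply \eqref{limit}.
\end{proof}

\begin{lem}\label{short}
$\Rad_n(\F)\le C\sqrt{d\ln M}$.
\end{lem}

\begin{proof}
Fix a tree $z_t=(s_t,w^t,(\chi_{Q,t}))$ of length $n$. The score of $u$ is $\sum_QS_Q(u)$, where
\[
S_Q(u)=|Q|\sum_{t:\,s_t\in Q^+}\eps_tG_Q(u,w^t)\chi_{Q,t}(u).
\]
For a dyadic interval $P$ put $n_P=|\{t:s_t\in P\}|$ and $\mu_P=\sqrt{|P|n_Pd\ln M}$.

\emph{Step 1: removing the gates.} A \emph{pattern} $\pi$ consists of $K^3$ positions from each cell, repetitions allowed, together with values for these positions and their inputs. There are at most
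\[
\big(|X|M^{2K^5+1}\big)^{K^32^K}\le M^{\delta d}
\]
patterns. Let $G_P^\pi(w)$ be $1$ if these values agree with $w$ at all the positions chosen from the cells $Q\subset P^-$, and $0$ otherwise. Given $u$, choose the positions independently and uniformly, and read the values from $u$. Under this distribution the mean of $G_P^\pi(w)$ is $G_P(u,w)$, for all $P$ and $w$.

For $j\ge1$ let $\mathcal Q_{Pj}$ be the set of cells in $P^-$ of length $2^{-j}|P|$. Also put $\mathcal Q_{P0}=\{P\}$ and $V_{P0}=[M]^{A_P}$. Define
\[
h_t^{Pj\pi}=\sum_{Q\in\mathcal Q_{Pj}}\mathbf 1_{\{s_t\in Q^+\}}G_Q^\pi(w^t)\chi_{Q,t}.
\]
This is either zero or a Walsh function on $V_{Pj}$. We identify $u$ with its restrictions. Over any set of rounds, the contribution to $\sum_{Q\in\mathcal Q_{Pj}}S_Q(u)$ is an average over $\pi$ of the corresponding sums $2^{-j}|P|\sum_t\eps_th_t^{Pj\pi}(u)$.

\emph{Step 2: a good event.} For $j\ge1$ and $1\le\tau\le n$, let $T^{Pj\pi\tau}$ be the set of $v\in V_{Pj}$ such that
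\[
\sum_{t<\tau}\eps_th_t^{Pj\pi}(v)>\Big(2\,|\{t<\tau:s_t\in P\}|\,(3+4\delta4^j)\,d_P\ln M\Big)^{1/2}.
\]
This set is simple and is determined by $\eps_1^{\tau-1}$. Apply \eqref{tail} for each possible number of visits to $P$. The expected size of the set is at most
\[
nM^{2d_P+|Y|-(3+4\delta4^j)d_P}\le nM^{-d}M^{(1-4\delta)|Y|}.
\]
So it is thin outside an event of probability at most $nM^{-d}$.

Now let $B$ be any set determined by $\eps_1^{\tau-1}$, and let $h(v)$ be trees with $|h_t(v)|\le\mathbf 1_{\{s_t\in P\}}$. Apply \eqref{tail} conditionally, with a union bound over $B$ and over the values of $n_P$. Outside an event of probability at most $nM^{-2\delta d}$ we obtain
\begin{equation}\label{future}
|P|\sum_{t\ge\tau}\eps_th_t(v)\le\mu_P\Big(\frac{2\log_M|B|}{d_P}+4\delta\Big)^{1/2},\qquad v\in B.
\end{equation}
We use \eqref{future} in the following four cases, for all values of the indices.

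(1) Take $h=h^{P0\pi}$ and $B=V_{P0}$. The right side is at most $3\mu_P$.

(2) Take $h=h^{P0\pi}$. Let $B$ consist of the restrictions to $A_P$ of the elements which fit $w^\tau$ and lie in a thin set $T^{Pj\pi'\tau}$, for some $j,\pi'$. Since $w^\tau$ is admissible, $|B|\le KM^{\delta d}M^{4\delta d_P}\le M^{6\delta d_P}$. The right side is at most $4\mu_P/K$.

(3) Take $h=h^{Pj\pi}$ with $j\ge1$, and let $B$ consist of all $v\in V_{Pj}$ which fit $w^\tau$. Such a $v$ is determined by its restriction to $A_P$, its set of disagreements in $Y$, and its values on that set. Hence $|B|\le M^{2d_P}2^{|Y|}M^{\delta|Y|}\le M^{2(1+\delta4^j)d_P}$. The right side is at most $3\mu_P\sqrt{1+\delta4^j}$.

(4) Let $\tau_P(u)$ be the first round with $G_P(u,w^t)>e^{-K}$, or $n+1$ if there is none. Take $\tau=1$, $B=U$ and
\[
h_t(u)=e^K\mathbf 1_{\{t<\tau_P(u),\ s_t\in P^+\}}G_P(u,w^t)\chi_{P,t}(u).
\]
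This is a tree, because $w^t$ is determined by $\eps_1^{t-1}$. We find that the rounds before $\tau_P(u)$ contribute at most $e^{-K}2^{K+1}\mu_P\le\mu_P/K$ to $S_P(u)$.

The total exceptional probability is at most $5K2^Kn^2M^{-\delta d}\le1/n$. Scores are bounded by $2n$, so it suffices to bound them on the good event, where all the sets $T^{Pj\pi\tau}$ are thin and all the above estimates hold.

\emph{Step 3: an alternative for each cell.} Fix $u$, and write $\Sigma_P=\sum_{Q\subseteq P}S_Q(u)$. We claim that every cell $P$ satisfies
\begin{equation}\label{alternative}
S_P(u)\le5\mu_P/K\qquad\text{or}\qquad S_P(u)+\Sigma_{P^-}\le16\mu_P.
\end{equation}
Put $\tau=\tau_P(u)$. If $\tau>n$, the first inequality follows from (4). Otherwise $G_P(u,w^\tau)>e^{-K}\ge(1-\delta)^{K^3}$. Then $\phi_Q(u,w^\tau)>1-\delta$ for all cells $Q\subset P^-$, so $u$ fits $w^\tau$ in every $V_{Pj}$, $j\ge1$.

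If $u$ lies in some $T^{Pj\pi\tau}$, then (2) and (4) give the first inequality. Suppose that it lies in none of them. Use the definition of these sets for the rounds $t<\tau$, and (3) for the rounds $t\ge\tau$. Averaging over patterns, we get
\[
\sum_{Q\in\mathcal Q_{Pj}}S_Q(u)\le6\cdot2^{-j}\sqrt{1+\delta4^j}\,\mu_P\le6(2^{-j}+1/K)\mu_P.
\]
Summation over $j$ gives $\Sigma_{P^-}\le12\mu_P$. Also $S_P(u)\le4\mu_P$ by (1) and (4). This proves \eqref{alternative}.

\emph{Step 4: summation.} We show by induction on $i$ that
\[
\Sigma_P\le(64+5i/K)\mu_P\qquad\text{if }|P|=2^{i-K}.
\]
For $i=0$ the sum is empty. In the first case of \eqref{alternative}, the induction step follows from $\mu_{P^-}+\mu_{P^+}\le\mu_P$. In the second case it follows from $\mu_{P^+}\le\mu_P/\sqrt2$ and $16+64/\sqrt2<64$. Taking $P=[0,1)$, we conclude that on the good event every score is at most $69\sqrt{nd\ln M}$.
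\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:1}]
The class of the two constants $\pm1$ gives $\rho(n,m)\ge\sqrt{2/\pi}$. For the class of all $\pm1$-valued functions on $k=\lfloor\log_2m\rfloor$ points we have $\Rad_n\le\sqrt n$, while visiting the points equally often gives $\Rad^a\ge\sqrt{2k/\pi}$. Hence $\rho(n,m)\ge c\sqrt{\ln m/n}$.

Finally, suppose that $\ln m/\ln n$ exceeds a large absolute constant. Take the largest $K$ with $32^K\ln n\le\ln m$. By \eqref{size} and Lemmas \ref{long} and \ref{short},
\[
\rho(n,m)\ge cK\ge c\ln\frac{\ln m}{\ln n}.\qedhere
\]
\end{proof}

We do not know whether $\rho(\lceil m^\theta\rceil,m)$ converges for fixed $\theta\in(0,1)$. As $\theta\uparrow1$, Theorem \ref{th:2} places the excess of its limit points over $1$ between $c(1-\theta)$ and $C\sqrt{1-\theta}$, and the correct order remains open.

\end{document}
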